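\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\D}{\mathfrak{D}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\Sch}{\mathbf{S}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\Til}{\mathcal{T}}
\newcommand{\cl}[1]{\mathsf{#1}}
\newcommand{\wid}{\mathsf{wd}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\col}{\mathsf{col}}
\newcommand{\Dir}{\mathsf{Dir}}
\newcommand{\Cell}{\mathsf{Cell}}
\newcommand{\Goal}{\mathit{Goal}}
\newcommand{\forew}[2]{\mathsf{FORew}_{w,d}(#1,#2)}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\scc}{\mathsf{c}}

\title{First-Order Rewritability of Guarded Ontology-Mediated Queries\\ over Databases of Bounded Degree}
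\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barcel\'o, Berger, Lutz and Pieris showed that it is \textsc{2ExpTime}-complete to decide whether an ontology-mediated query, given by (frontier-)guarded existential rules and a union of conjunctive queries, is equivalent to a first-order query. We determine how far decidability extends when equivalence is required only on databases in which every constant occurs in at most $d$ facts. Fix $d\geq1$ and a bound $w\geq1$ on the arity of the database relations. For guarded rules, the problem is decidable if $1/w+1/d>1/2$, and $\Sigma^0_2$-complete otherwise. For frontier-guarded rules, it is decidable if $1/w+1/d\geq1$, and $\Sigma^0_2$-complete otherwise. The lower bounds hold for atomic queries and rules without existential quantifiers. The minimal undecidable cases for guarded rules come from the three regular tessellations of the plane. A curvature argument gives decidability for the parameters of the five Platonic solids.
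\end{abstract}

\section{Introduction}

In \emph{ontology-based data access}, a user queries incomplete data with the help of background knowledge~\citep{PLCG08}. The ontology and the user's query together form an \emph{ontology-mediated query} (OMQ)~\citep{BCLW14}. An OMQ that is equivalent to a first-order (FO) query can be handed to an ordinary database system, so one would like to recognize such \emph{FO-rewritable} OMQs.

We consider ontologies that consist of \emph{tuple-generating dependencies} (TGDs), also called existential rules. FO-rewritability is undecidable already for Datalog~\citep{GMSV93}. For \emph{guarded}~\citep{CaGK13} and \emph{frontier-guarded}~\citep{BLMS11} TGDs, however, \citet{BBLP18} proved that it is \textsc{2ExpTime}-complete. Their proof rests on the fact that only databases of bounded tree-width need to be inspected.

They also exhibit a guarded OMQ that is Gaifman local but not FO-rewritable. Its recursion runs through arbitrarily many facts that surround a single constant. The OMQ therefore becomes FO-rewritable as soon as we bound the \emph{degree} of the data, that is, the number of facts in which a constant may occur. A rewritability test that knows such a bound could accept OMQs that their test rejects. So we ask: \emph{Does FO-rewritability of (frontier-)guarded OMQs remain decidable relative to a bound on the degree?}

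Earlier work points in both directions. The decidability results for monadic Datalog~\citep{CGKV88} and for guarded logics~\citep{BeCCB15,BaBC18} concern all databases. For Horn description logics, whose relations are at most binary, decidability survives even in the presence of functional roles~\citep{BiHLW16}. On the other hand, functionality makes satisfiability in the guarded fragment undecidable, because it forces grids~\citep{Gr99}. Rule sets that behave locally on instances of bounded degree were studied by \citet{OMCR22}. To our knowledge, the question above has not been answered. The usual unraveling into a tree-like database does not answer it, since it unrolls the cycles of facts around a constant and so increases the degree.

We answer the question for every fixed degree bound $d\geq1$ and every fixed bound $w\geq1$ on the arity of the database relations. We proceed as follows:

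\smallskip
$\blacktriangleright$ In Section~\ref{sec:char}, we characterize rewritability over databases of degree at most $d$ by the size of the minimal databases that yield an answer. This adapts a known preservation theorem.

\smallskip
$\blacktriangleright$ In Section~\ref{sec:lower}, we show that the problem is undecidable for guarded TGDs and atomic queries if $1/w+1/d\leq1/2$. A guarded rule cannot test that a cycle of facts closes, but the degree bound can force it to close. Ternary relations and degree six suffice, as do $6$-ary relations and degree three.

\smallskip
$\blacktriangleright$ In Section~\ref{sec:upper}, we show that this lower bound is optimal. If $1/w+1/d>1/2$, then the problem is decidable for guarded TGDs and unions of conjunctive queries. We fold the unraveling until it obeys the degree bound, and prove that its tree-width stays bounded.

\smallskip
$\blacktriangleright$ In Section~\ref{sec:fg}, we complete the classification. For frontier-guarded TGDs, the problem is decidable only if $1/w+1/d\geq1$. Thus, a degree bound separates two classes for which the unrestricted problem has the same complexity. All the undecidable cases are $\Sigma^0_2$-complete, and in these cases no computable function bounds the size of rewritings.

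\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Databases.}
A \emph{schema} $\Sch$ consists of finitely many relation symbols, possibly $0$-ary, and $\wid(\Sch)$ is their largest arity. An \emph{instance} is a set of atoms over constants and nulls. An \emph{$\Sch$-database} $\D$ is a finite instance over $\Sch$ without nulls. Its atoms are called \emph{facts}, and $\adom(\D)$ is its set of constants. Homomorphisms need not fix constants. We say that $\D$ has \emph{degree at most $d$} if every constant occurs in at most $d$ facts of $\D$. The \emph{incidence graph} $\inc(\D)$ is the simple bipartite graph that joins each fact of $\D$ to the constants occurring in it. Tree-width of graphs is defined as usual.

\medskip\noindent\textbf{Queries and dependencies.}
We write $\cl{CQ}$ for the class of conjunctive queries (CQs), $\cl{UCQ}$ for their finite unions, and $\cl{AQ}_0$ for the CQs that consist of one $0$-ary atom. CQs are non-empty and constant-free, and every answer variable occurs in an atom. A \emph{TGD} is a constant-free sentence $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, with $\bar x$ and $\bar y$ universally quantified, whose \emph{body} $\varphi$ and \emph{head} $\psi$ are conjunctions of atoms. It is \emph{full} if $\bar z$ is empty. It is \emph{guarded} if one body atom contains all variables of the body, and \emph{frontier-guarded} if one body atom contains all variables shared by body and head. The finite sets of such TGDs form the classes $\cl{G}$ and $\cl{FG}$. The \emph{chase} of an instance $\J$ with a set $\Ont$ of TGDs is a model of $\Ont$ that contains $\J$, and every homomorphism from $\J$ to a model of $\Ont$ extends to it.

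\medskip\noindent\textbf{Ontology-mediated queries.}
An \emph{OMQ} $Q=(\Sch,\Ont,q)$ consists of a \emph{data schema} $\Sch$, a finite set $\Ont$ of TGDs, and a UCQ $q(\bar x)$. Both $\Ont$ and $q$ may use symbols outside $\Sch$. The class $(\cl C,\cl Q)$ contains the OMQs with $\Ont\in\cl C$ and $q\in\cl Q$. For an $\Sch$-database $\D$, we write $\D\models Q(\bar a)$ if $q(\bar a)$ holds in all models of $\Ont$ that contain $\D$. We then call $(\D,\bar a)$ a \emph{witness} for $Q$, omitting $\bar a$ if it is empty. A witness is \emph{minimal} if $\D'\not\models Q(\bar a)$ for all $\D'\subsetneq\D$. Its \emph{size} is the number of facts in $\D$, and its degree is that of $\D$. OMQs are preserved under homomorphisms: if $(\D,\bar a)$ is a witness and $h\colon\D\to\D'$ is a homomorphism of $\Sch$-databases, then $(\D',h(\bar a))$ is a witness.

\medskip\noindent\textbf{Rewritability under a degree bound.}
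A \emph{$d$-rewriting} of $Q$ is an FO formula $\varphi(\bar x)$ over $\Sch$, with equality and evaluated over the active domain, such that
\[
\D\models\varphi(\bar a)\iff\D\models Q(\bar a)
\]
for all $\Sch$-databases $\D$ of degree at most $d$ and all tuples $\bar a$ over $\adom(\D)$. If there is one, then $Q$ is \emph{$d$-rewritable}. For fixed integers $w,d\geq1$, we study the following problem.

\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & $\forew{\cl C}{\cl Q}$\\
{\small INPUT}: & An OMQ $Q=(\Sch,\Ont,q)\in(\cl C,\cl Q)$ with $\wid(\Sch)\leq w$.\\
{\small QUESTION}: & Is $Q$ $d$-rewritable?
\end{tabular}}
\end{center}

\noindent The arity of the symbols outside $\Sch$ is not restricted.

\section{Semantic Characterization}\label{sec:char}

Both our lower and our upper bounds use the following criterion.

\begin{theorem}\label{thm:char}
Let $Q$ be an OMQ with data schema $\Sch$, and let $d\geq1$. The following are equivalent:
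\begin{enumerate}
\item $Q$ is $d$-rewritable.
\item For some $k$, all minimal witnesses for $Q$ of degree at most $d$ have size at most $k$.
\end{enumerate}
Moreover, such a $k$ can be computed from $\Sch$, $d$ and a $d$-rewriting.
\end{theorem}

For Boolean queries, the equivalence is an instance of the homomorphism preservation theorem for classes of bounded degree due to \citet{AtDK06}, which builds on~\citet{AjGu94}. The appendix gives a short proof that covers answer variables. In the corresponding criterion of \citet{BBLP18}, only databases of small tree-width are quantified over. Whether such a restriction is possible here will depend on $w$ and $d$.

\begin{example}
The local OMQ of \citet{BBLP18} has the data schema $\{S,A,B\}$, the TGDs
\[
S(x,y,z),A(z)\to R(x,z),\qquad S(x,y,z),R(x,z)\to R(x,y),
\]
and the query $q(x)=\exists y,z\,(S(x,y,z)\wedge R(x,z)\wedge B(y))$. It is not FO-rewritable. A minimal witness $(\D,c)$ consists of one $A$-fact, one $B$-fact, and $S$-facts that all contain $c$. If it has degree at most $d$, then its size is at most $d+2$. Hence, the OMQ is $d$-rewritable for every $d$.
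\end{example}

\section{Undecidability via Tessellations}\label{sec:lower}

This section establishes our main lower bound.

\begin{theorem}\label{thm:lower}
If $1/w+1/d\leq1/2$, then $\forew{\cl G}{\cl{AQ}_0}$ is $\Sigma^0_2$-hard. This holds even for full TGDs in which all symbols outside the data schema have arity at most two.
\end{theorem}

The hypothesis says that $(w,d)$ is, componentwise, at least $(3,6)$, $(4,4)$ or $(6,3)$. These pairs describe the tessellations of the plane by triangles, squares and hexagons. We use the faces as facts and the vertices as constants. Once a query has seen all the faces around a vertex, the degree bound tells it that this vertex lies in no other fact.

\medskip\noindent\textbf{Tiling systems.}
Let $e_0=(0,0)$, $e_1=(1,0)$, $e_2=(0,1)$ and $e_3=(1,1)$. A \emph{tiling system} $\Til$ consists of a finite set $T$ of tiles, a start tile $t_*$, sets $T_1,T_2\subseteq T$, and relations $C_1,C_2\subseteq T^2$. A \emph{tiling} is a map $\rho\colon\{0,\dots,m\}\times\{0,\dots,n\}\to T$, for some $m,n\geq0$, with $\rho(e_0)=t_*$ and the following property. For each point $u$ of the domain and $i\in\{1,2\}$, the point $u+e_i$ is in the domain iff $\rho(u)\in T_i$, and in that case $(\rho(u),\rho(u+e_i))\in C_i$.

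We call $\Til$ \emph{normal} if it comes with a coloring $\col\colon T\to\mathbb Z_2^2$ such that, for $i\in\{1,2\}$ and all $(t,t')\in C_i$,
\[
\text{(N1)}\ \ t\in T_{3-i}\iff t'\in T_{3-i},\qquad
\text{(N2)}\ \ \col(t')=\col(t)+e_i,\qquad
\text{(N3)}\ \ t'\neq t_*.
\]
The standard encoding of Turing machines gives:

\begin{lemma}\label{lem:tiling}
It is $\Sigma^0_2$-hard to decide whether a normal tiling system has only finitely many tilings.
\end{lemma}

\noindent\textbf{Patterns and cells.}
A \emph{site} $\sigma_{ij}$ consists of a \emph{sort} $\sigma$ and coordinates $(i,j)\in\mathbb Z^2$. Adding a vector to a site translates its coordinates. A \emph{pattern} is a list $F_1,\dots,F_p$ of tuples of sites with coordinates in $\{0,1\}^2$. Let $V$ be the set of its sites. Its \emph{interfaces} are the sets $I_i=V\cap(V+e_i)$ for $i\in\{1,2,3\}$, each with a fixed ordering. For a site $s$, let $\deg(s)$ be the total number of positions in $F_1,\dots,F_p$ that hold a site of the same sort as $s$. We use three patterns:
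\[
\begin{array}{l|l|c|c|c|c}
 & F_1,\dots,F_p & \deg & I_1 & I_2 & I_3\\\hline
\text{triangles} & (\sa_{00},\sa_{10},\sa_{11}),\ (\sa_{00},\sa_{01},\sa_{11}) & 6 & \sa_{10},\sa_{11} & \sa_{01},\sa_{11} & \sa_{11}\\
\text{squares} & (\sa_{00},\sa_{10},\sa_{01},\sa_{11}) & 4 & \sa_{10},\sa_{11} & \sa_{01},\sa_{11} & \sa_{11}\\
\text{hexagons} & (\sa_{00},\sa_{10},\sa_{11},\sbb_{00},\sbb_{01},\sbb_{11}) & 3 & \sa_{10},\sbb_{11} & \sbb_{01},\sa_{11} & \sa_{11},\sbb_{11}
\end{array}
\]
Fix one whose tuples have length at most $w$ and whose value of $\deg$ is at most $d$.

Given a normal tiling system $\Til$, the data schema contains a symbol $R_{t,j}$ of arity $|F_j|$ for each $t\in T$ and $1\leq j\leq p$, and unary symbols $U_1,\dots,U_d$. For a tile $t$ and a map $z$ from $V$ to constants or variables, let
\[
\Cell_t(z)=\{R_{t,j}(z(F_j))\mid 1\leq j\leq p\}\ \cup\ \{U_l(z(s))\mid s\in V,\ 1\leq l\leq d-\deg(s)\}.
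\]
The $U_l$-atoms are \emph{padding}: they use up the part of the degree that the pattern does not need.

A \emph{cell} of a database $\D$ is a pair $\gamma=(t,z)$ with $\Cell_t(z)\subseteq\D$. Its \emph{tile} is $t$, its \emph{color} $\col(\gamma)$ is $\col(t)$, and its \emph{$j$-th fact} is $R_{t,j}(z(F_j))$. We write $\gamma(s)$ for $z(s)$; this map need not be injective. A cell $\gamma'$ is an \emph{$i$-neighbor} of $\gamma$ if $\col(\gamma')=\col(\gamma)+e_i$ and $\gamma'(s-e_i)=\gamma(s)$ for all $s\in I_i$.

\medskip\noindent\textbf{Devising the OMQ.}
For a tile $t$, let $\Dir(t)$ contain $1$ if $t\in T_1$, $2$ if $t\in T_2$, and $3$ if both hold. A \emph{choice} for $t$ is a family of tiles $(t_i)_{i\in\Dir(t)}$ such that $(t,t_i)\in C_i$ for $i\in\Dir(t)\setminus\{3\}$ and, if $3\in\Dir(t)$, also $(t_1,t_3)\in C_2$ and $(t_2,t_3)\in C_1$. We use a variable $x_s$ for each site $s$. For every tile $t$ and every choice for $t$, consider the body
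\begin{equation}\label{eq:body}
\Cell_t(s\mapsto x_s)\ \cup\ \bigl\{P_{t_i,i}\bigl((x_s)_{s\in I_i}\bigr)\bigm| i\in\Dir(t)\bigr\}.
\end{equation}
The ontology has a TGD with this body for each of the three heads $P_{t,i}\bigl((x_{s-e_i})_{s\in I_i}\bigr)$, where $i\in\{1,2,3\}$. If $t=t_*$, it also has one with the $0$-ary head $\Goal$. Let $Q_\Til$ be the resulting OMQ with the query $\Goal$.

For squares and hexagons, the atom $R_{t,1}$ is a guard. For triangles, no atom contains both $x_{\sa_{10}}$ and $x_{\sa_{01}}$. In each TGD, pick one of these two variables that does not occur in the head. Replace the body atoms that contain it by one atom $W(x_{\sa_{00}},x_{\sa_{11}})$, with $W$ fresh, and add a TGD that derives this atom from the replaced ones. Each of the two TGDs is guarded by its $R$-atom, and the answers are unchanged. So $Q_\Til$ is equivalent to an OMQ of the form required in Theorem~\ref{thm:lower}.

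Define the \emph{good} cells of $\D$ inductively: a cell $\gamma$ with tile $t$ is good if, for some choice for $t$ and every $i\in\Dir(t)$, it has a good $i$-neighbor with tile $t_i$. The derivable $P_{t,i}$-facts are precisely the facts $P_{t,i}\bigl((\gamma(s-e_i))_{s\in I_i}\bigr)$ with $\gamma$ a good cell with tile $t$. Hence, $\D\models Q_\Til$ iff some good cell has the tile $t_*$. For each good $\gamma$, we fix a choice and corresponding neighbors that became good at an earlier stage than $\gamma$. We call them the \emph{successors} of $\gamma$ and denote them by $\gamma\cdot i$.

The TGDs never check that going right and then up leads to the same cell as going up and then right. This is the job of the degree bound:

\begin{lemma}\label{lem:close}
Let $\D$ have degree at most $d$, and let $\gamma$ be a good cell of $\D$ with a tile in $T_1\cap T_2$. Then $\gamma\cdot1\cdot2=\gamma\cdot3=\gamma\cdot2\cdot1$.
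\end{lemma}

It follows that every witness of degree at most $d$ contains a tiled rectangle of cells. Together with Theorem~\ref{thm:char}, this leads to:

\begin{lemma}\label{lem:reduction}
$Q_\Til$ is $d$-rewritable iff $\Til$ has only finitely many tilings.
\end{lemma}

Lemmas~\ref{lem:tiling} and~\ref{lem:reduction} prove Theorem~\ref{thm:lower}.

\section{Decidability via Folding}\label{sec:upper}

We now show that Theorem~\ref{thm:lower} covers all undecidable cases for guarded TGDs.

\begin{theorem}\label{thm:upper}
If $1/w+1/d>1/2$, then $\forew{\cl G}{\cl{UCQ}}$ is decidable.
\end{theorem}

The hypothesis holds if $w\leq2$ or $d\leq2$, and otherwise exactly for the pairs $(3,3)$, $(3,4)$, $(4,3)$, $(3,5)$ and $(5,3)$, which describe the Platonic solids. It is not enough to observe that these solids are finite, since the facts of a database need not form a surface.

\medskip\noindent\textbf{Removing long cycles.}
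The \emph{cycle space} $Z(G)$ of a finite graph $G$ is the $\mathbb F_2$-vector space of the edge sets in which every vertex has even degree. The \emph{defect} of $G$ is the codimension in $Z(G)$ of the span of the $4$-cycles. A $4$-cycle in an incidence graph consists of two facts that share two constants, which is something that guarded TGDs can detect. Up to a bounded defect, witnesses need no other cycles:

\begin{lemma}\label{lem:fold}
Let $Q=(\Sch,\Ont,q)\in(\cl G,\cl{UCQ})$, where $\wid(\Sch)\leq w$ and each disjunct of $q$ has at most $m$ atoms. For every witness $(\D,\bar a)$ of degree at most $d$, there is a witness $(\D',\bar a')$ of degree at most $d$ such that $\inc(\D')$ has defect at most $wm$, and some homomorphism $\D'\to\D$ maps $\bar a'$ to $\bar a$.
\end{lemma}

We obtain $\D'$ from the guarded unraveling of $\D$ (see, e.g., \citealp{BaBP18}) by the foldings of \citet{St83}. These restore the degree bound without increasing the defect. The idea of unfolding a graph while keeping its short cycles also underlies the local covers of \citet{DJKK22}.

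\medskip\noindent\textbf{Bounding the tree-width.}
Lemma~\ref{lem:fold} holds for all $w$ and $d$, but a small defect does not in general imply a small tree-width: square grids have defect zero. The next lemma is where the threshold enters.

\begin{lemma}\label{lem:tw}
There is a computable function $f$ with the following property. Let $G$ be a finite bipartite graph with sides $A$ and $B$, maximum degree at most $\Delta$, and defect at most $\delta$. Suppose that
\begin{enumerate}
\item[(i)] all vertices in $A$ have degree at most two, or
\item[(ii)] all vertices in $A$ have degree at most three, and all vertices in $B$ have degree at most five.
\end{enumerate}
Then $G$ has tree-width at most $f(\Delta,\delta)$.
\end{lemma}

For the proof, we view the vertices in $A$ as edges and triangles on $B$. Each vertex then lies in at most five triangles, which is a form of positive curvature. We repeatedly remove all triangles that have an edge shared with no other triangle. Positive curvature ensures that only clusters of bounded size remain after a constant number of rounds. The bound on the defect makes these clusters form a forest, up to $\delta$ extra edges.

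The two lemmas allow us to bring tree-width into Theorem~\ref{thm:char}. Call a witness $(\D,\bar a)$ \emph{$b$-narrow} if $\inc(\D)$ has tree-width at most $b$.

\begin{theorem}\label{thm:refined}
Let $1/w+1/d>1/2$. Given $Q\in(\cl G,\cl{UCQ})$ whose data schema $\Sch$ satisfies $\wid(\Sch)\leq w$, one can compute a number $b$ such that the following are equivalent:
\begin{enumerate}
\item $Q$ is $d$-rewritable.
\item The $b$-narrow minimal witnesses for $Q$ of degree at most $d$ have bounded size.
\end{enumerate}
\end{theorem}

The second condition can be checked with standard results on monadic second-order logic (MSO).

\begin{lemma}\label{lem:mso}
Given $Q\in(\cl{FG},\cl{UCQ})$ and numbers $b$ and $d$, it is decidable whether the $b$-narrow minimal witnesses for $Q$ of degree at most $d$ have bounded size.
\end{lemma}

This proves Theorem~\ref{thm:upper}. By Theorem~\ref{thm:lower} and Lemma~\ref{lem:mso}, the conclusion of Theorem~\ref{thm:refined} fails whenever $1/w+1/d\leq1/2$.

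\section{Frontier-Guarded OMQs}\label{sec:fg}

We are now in a position to give the full classification.

\begin{theorem}\label{thm:main}
Let $w,d\geq1$ and $\cl Q\in\{\cl{AQ}_0,\cl{CQ},\cl{UCQ}\}$.
\begin{itemize}
\item $\forew{\cl G}{\cl Q}$ is decidable if $1/w+1/d>1/2$, and $\Sigma^0_2$-complete otherwise.
\item $\forew{\cl{FG}}{\cl Q}$ is decidable if $1/w+1/d\geq1$, and $\Sigma^0_2$-complete otherwise.
\end{itemize}
The lower bounds hold for full TGDs.
\end{theorem}

\noindent\textbf{Lower bounds.}
For $\cl G$, we have Theorem~\ref{thm:lower}. If $1/w+1/d<1$, then $(w,d)$ is at least $(3,2)$ or at least $(2,3)$. We repeat the construction of Section~\ref{sec:lower} with the corresponding pattern below:
\[
\begin{array}{ll}
(3,2): & (\sa_{00},\sbb_{00},\scc_{00}),\ (\scc_{00},\sa_{10},\sbb_{01});\\[2pt]
(2,3): & (\sa_{00},\scc_{00}),\ (\sbb_{00},\scc_{00}),\ (\scc_{00},\scc'_{00}),\ (\scc'_{00},\sa_{10}),\ (\scc'_{00},\sbb_{01}).
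\end{array}
\]
Here, $I_1=\{\sa_{10}\}$ and $I_2=\{\sbb_{01}\}$. We drop the TGDs with a head $P_{t,3}$. If $3\in\Dir(t)$, then we replace the $P_{t_3,3}$-atom of the body~\eqref{eq:body} by
\begin{equation}\label{eq:block}
\textstyle\bigcup_{i=1}^{3}\Cell_{t_i}(s\mapsto x_{s+e_i}).
\end{equation}
Every head now has at most one variable, so the TGDs are frontier-guarded. They check explicitly that four cells form a closed block, and the degree bound is needed only to make neighbors unique.

\begin{lemma}\label{lem:fg}
The modified OMQ is $d$-rewritable iff $\Til$ has only finitely many tilings.
\end{lemma}

\noindent\textbf{Upper bounds.}
Decidability for $\cl G$ is Theorem~\ref{thm:upper}. If $1/w+1/d\geq1$, then $w=1$, $d=1$, or $w=d=2$. The incidence graph of a database of degree at most $d$ is then a disjoint union of stars, paths and cycles. So all witnesses of degree at most $d$ are $2$-narrow, and Theorem~\ref{thm:char} and Lemma~\ref{lem:mso} give decidability for $\cl{FG}$. Finally, evaluation of OMQs from $(\cl{FG},\cl{UCQ})$ is decidable~\citep{BLMS11}. Condition~2 of Theorem~\ref{thm:char} is therefore a $\Sigma^0_2$ statement for all $w$ and $d$. This completes the proof of Theorem~\ref{thm:main}.

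The theorem also limits every procedure that constructs rewritings.

\begin{corollary}\label{cor:size}
In each undecidable case of Theorem~\ref{thm:main}, no computable function of $Q$ bounds the length of a shortest $d$-rewriting for all $d$-rewritable inputs $Q$.
\end{corollary}

\section{Future Work}

Our decision procedure goes through MSO, and we have not determined the complexity of the decidable cases. The thresholds also depend on measuring the degree by the number of facts. Bounding the degree of the Gaifman graph instead leads to a separate classification problem, which we leave open.

\appendix
\section*{\LARGE Appendix}

\section{Proofs for Section~\ref{sec:char}}

\subsection{Proof of Theorem~\ref{thm:char}}

Assume (2). Up to isomorphism, there are finitely many minimal witnesses of degree at most $d$. Read each of them as a CQ, using equalities for repeated entries of the answer tuple, and take the disjunction. This formula returns only answers to $Q$, by preservation under homomorphisms. On a database of degree at most $d$ it returns all answers, since passing to a subset does not increase the degree.

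For the converse, we use Hanf's theorem in the form of \citet{FaSV95}. From an FO sentence and a bound on the degree of the Gaifman graph, one can compute numbers $r$ and $n$ with the following property. Two finite structures that obey the bound agree on the sentence if every isomorphism type of $r$-neighborhood is realized equally often in both, or at least $n$ times in both.

Let $\varphi(\bar x)$ be a $d$-rewriting. We treat it as a sentence by marking the entries of the answer tuple with fresh unary predicates, and take $r$ and $n$ for the degree bound $d\cdot\wid(\Sch)$. The structures compared below have the same $0$-ary facts, so these play no role.

Let $(\D,\bar a)$ be a minimal witness of degree at most $d$, with $\bar a$ marked. Let $X$ consist of the entries of $\bar a$ and one element for each $r$-neighborhood type realized in $\D$. The size of $X$ has a bound computable from $\Sch$, $d$ and $\varphi$. So we can compute a bound $k$ on the number of facts that are $0$-ary or contain a constant within distance $2r$ of $X$. Suppose that $|\D|>k$, and pick any other fact $\alpha$. Let $\D^-=\D\setminus\{\alpha\}$, and let $\mathfrak E$ be the disjoint union of $n$ unmarked copies of $\D^-$.

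We compare $\D\uplus\mathfrak E$ with $\D^-\uplus\mathfrak E$. Types that contain a mark are realized equally often, since deleting $\alpha$ does not change the $2r$-neighborhood of $\bar a$. By the choice of $X$, every type realized in $\D$ is realized in $\D^-$. Thus, a type without marks that is realized in either structure is realized at least $n$ times in $\mathfrak E$. Hence, the two structures agree on $\varphi(\bar a)$. As databases, both have degree at most $d$, and the first satisfies $Q(\bar a)$. So the second does too. It maps homomorphically to $\D^-$, fixing $\bar a$. Hence $\D^-\models Q(\bar a)$, contradicting minimality. \qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:tiling}}

It is $\Sigma^0_2$-complete to decide whether a deterministic Turing machine halts on only finitely many inputs~\citep{So87}. We may assume that the tape is one-way infinite and that the machine visits its whole input before halting. We use the usual encoding of consecutive configurations as rows; see, e.g., \citet{vEB97}. A tile records the contents of a tape cell and its neighbors, including the state if the head is there. It also records which borders of the rectangle it touches, and whether the head has visited its column so far.

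The constraints say that the bottom row is an initial configuration on some input, padded with blanks, that each further row follows from the one below it, and that the head never leaves the rectangle. They also say that exactly the top row is halting, and that in this row all columns have been visited. The last requirement fixes the width. So there is one tiling for each input on which the machine halts, and there are no others.

To make the system normal, first delete the pairs that violate (N1); no tiling uses them. Then take the product with $\mathbb Z_2^2$ to obtain (N2), giving the start tile the color $e_0$. For (N3), use as start tile a fresh copy of the old one that occurs only as the first component of pairs. None of these steps changes the number of tilings. \qed

\subsection{Proof of Lemma~\ref{lem:close}}

Let $\{i,i'\}=\{1,2\}$. The cell $\gamma'=\gamma\cdot i\cdot i'$ exists by (N1), and it has the same color as $\gamma\cdot3$. Let $s$ be the site of $I_i$ with coordinates $(1,1)$. This is $\sbb_{11}$ for hexagons and $i=1$, and $\sa_{11}$ in all other cases. In each pattern, $s-e_3$ occurs in every tuple. Put $c=\gamma(s)$ and $\gamma\cdot0=\gamma$.

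We first list all facts that contain $c$. Every site in $V$ of the same sort as $s$ has the form $s-e_l$ with $0\leq l\leq3$. As no tuple repeats a site, there are exactly $\deg(s)$ pairs $(l,j)$ such that $s-e_l$ occurs in $F_j$. For such a pair, $l=0$ or $s\in I_l$. Hence $(\gamma\cdot l)(s-e_l)=c$, and the $j$-th fact of $\gamma\cdot l$ contains $c$. The four cells $\gamma\cdot l$ have different colors, so these $\deg(s)$ facts have different relation symbols. The cell $\gamma$ also provides $d-\deg(s)$ padding facts that contain $c$. By the degree bound, no other fact contains $c$.

Both $s-e_i$ and $s-e_3$ belong to $V$, and so $s-e_i\in I_{i'}$. Therefore
\[
\gamma'(s-e_3)=(\gamma\cdot i)(s-e_i)=\gamma(s)=c.
\]
Thus, for every $j$, the $j$-th fact of $\gamma'$ contains $c$ and is on our list. By its color, it is the $j$-th fact of $\gamma\cdot3$. Hence $\gamma'=\gamma\cdot3$. \qed

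\subsection{Proof of Lemma~\ref{lem:reduction}}

We first extract a tiling from a witness.

\begin{lemma}\label{lem:rect}
Let $\D$ be a witness for $Q_\Til$ of degree at most $d$. There are a tiling $\rho$ and cells $\gamma_u$ of $\D$, for $u\in\operatorname{dom}\rho$, such that $\gamma_u$ has the tile $\rho(u)$ and $\gamma_u\cdot i=\gamma_{u+e_i}$ for all $i\in\Dir(\rho(u))$. The facts of these cells, including their padding, form a witness.
\end{lemma}

\begin{proof}
There is no infinite sequence of successors, because each becomes good earlier than the previous one. Start with a good cell with the tile $t_*$, and follow $1$-successors until the tile is not in $T_1$. This gives the bottom row.

Suppose that we have constructed a row, that is, a chain of $1$-successors whose last tile is not in $T_1$. By (N1), either none or all of its tiles are in $T_2$. In the first case, we stop. In the second, we take the $2$-successors of its cells. By Lemma~\ref{lem:close}, they form a chain of $1$-successors, and by (N1), its last tile is not in $T_1$. This is the next row.

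The process terminates, and the tiles form a tiling. By Lemma~\ref{lem:close}, the $3$-successors are as claimed too. The cells $\gamma_u$ are thus closed under successors. By induction on the stage at which they became good, they remain good in the database formed by their own facts.
\end{proof}

Suppose that $\Til$ has finitely many tilings, each with at most $n$ points. By Lemma~\ref{lem:rect}, a minimal witness of degree at most $d$ has at most $n(p+d|V|)$ facts. So $Q_\Til$ is $d$-rewritable by Theorem~\ref{thm:char}.

Suppose now that $\Til$ has infinitely many tilings, and hence arbitrarily large ones. For a tiling $\rho$, use the sites as constants and let
\[
\D_\rho=\bigcup_{u\in\operatorname{dom}\rho}\Cell_{\rho(u)}(s\mapsto s+u).
\]
We call $(\rho(u),s\mapsto s+u)$ the \emph{cell at $u$}. A constant $s$ occurs in the $j$-th fact of this cell only if $s-u$ occurs in $F_j$. So $s$ lies in at most $\deg(s)$ facts besides its $d-\deg(s)$ padding facts, and $\D_\rho$ has degree at most $d$. By induction from the upper right corner, the cell at each $u$ is good. Hence $\D_\rho\models Q_\Til$.

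There are no other cells in $\D_\rho$. Indeed, the $j$-th fact of any cell has the arguments $F_j+u_j$ for some $u_j\in\operatorname{dom}\rho$. If $F_j$ and $F_{j'}$ share a site, then $u_j=u_{j'}$, and the tuples of the pattern are connected through shared sites. Moreover, for $i\in\{1,2\}$, an $i$-neighbor of the cell at $u$ can only be the cell at $u+e_i$, since $I_i\neq\emptyset$.

Apply Lemma~\ref{lem:rect} to a minimal witness $\D\subseteq\D_\rho$, obtaining a tiling $\rho'$ and cells $\gamma_u$. By (N3), $\gamma_{e_0}$ is the cell at $e_0$. Hence each $\gamma_u$ is the cell at $u$, and $\rho'$ is a restriction of $\rho$. The tiles determine where a tiling ends, so $\rho'=\rho$. Thus $|\D|\geq|\operatorname{dom}\rho|$. By Theorem~\ref{thm:char}, $Q_\Til$ is not $d$-rewritable. \qed

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:fold}}

\noindent\textit{Unraveling.}
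To each non-empty finite sequence $\pi$ of facts of $\D$, we assign a copy of its last fact. The copy for a sequence of length one is the fact itself. The copy for $\pi\beta$ is obtained from $\beta$ as follows. A constant that also occurs in the last fact of $\pi$ is replaced as it was in the copy for $\pi$. Every other constant is replaced by a fresh one. Let $\D_\alpha$ be the instance that consists of the copies for all sequences starting with $\alpha$, and let $\J_\alpha$ be its chase. We use disjoint sets of nulls, so for $\alpha\neq\beta$ the instances $\J_\alpha$ and $\J_\beta$ share only the constants common to $\alpha$ and $\beta$.

Sending the copy for $\beta\pi$ to the copy for $\alpha\beta\pi$, for all possibly empty $\pi$, defines a homomorphism $\D_\beta\to\D_\alpha$ that fixes these common constants. It extends to a homomorphism $\J_\beta\to\J_\alpha$. Hence, an atom of $\J_\beta$ whose terms all occur in $\J_\alpha$ belongs to $\J_\alpha$.

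It follows that $\J=\bigcup_{\alpha\in\D}\J_\alpha$ satisfies $\Ont$. Indeed, if a match of a body in $\J$ sends the guard into $\J_\alpha$, then it sends the whole body into $\J_\alpha$, where the head is satisfied. Since $\D\subseteq\J$, we have $\J\models q(\bar a)$. So there is a set $F\subseteq\D$ of at most $m$ facts with $\bigcup_{\alpha\in F}\J_\alpha\models q(\bar a)$. This union maps, fixing all constants, to every model of $\Ont$ that contains $\bigcup_{\alpha\in F}\D_\alpha$. By compactness, there is an $\ell$ such that the copies for the sequences of length at most $\ell$ that start in $F$ form a database $\D_0$ with $\D_0\models Q(\bar a)$. Mapping each constant to its original gives a homomorphism $h\colon\D_0\to\D$ that fixes $\bar a$.

The graph $\inc(F)$ has at most $wm$ edges, and so defect at most $wm$. Build $\D_0$ from $F$ by adding the copies in order of the length of their sequences. When a new fact $\beta$ is added, its old constants all lie in a single old fact $\alpha$, and its new constants have degree one. A cycle through $\beta$ thus enters and leaves it through two constants $c,c'$ of $\alpha$. Adding the $4$-cycle $\beta\,c\,\alpha\,c'$ turns this cycle into an element of the old cycle space. So the defect never grows, and $\inc(\D_0)$ has defect at most $wm$.

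\medskip\noindent\textit{Folding.}
The map $h$ induces a graph homomorphism $g\colon\inc(\D_0)\to\inc(\D)$. For every fact vertex $v$, it maps the neighbors of $v$ \emph{onto} the neighbors of $g(v)$. As long as some vertex $x$ has distinct neighbors $y,y'$ with $g(y)=g(y')$, identify $y$ with $y'$ and merge parallel edges. The map $g$ passes to the quotient and keeps the stated property.

Such a step does not increase the defect. To see this, consider the linear map that sends each edge to its image. It maps the old cycle space into the new one, and each $4$-cycle to a $4$-cycle or to zero. It remains to show that it is onto. Given a cycle of the new graph, choose one preimage for each edge. In the resulting edge set, either all degrees are even, or exactly $y$ and $y'$ have odd degree. In the second case, add $xy+xy'$, whose image is zero. In both cases, we obtain a preimage in the old cycle space.

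When the process stops, $g$ is injective on the neighbors of each vertex. For every fact vertex $v$, with $g(v)=R(c_1,\dots,c_n)$, put $R(c'_1,\dots,c'_n)$ into $\D'$, where $c'_i$ is the unique neighbor of $v$ with $g(c'_i)=c_i$. Two vertices that yield the same fact of positive arity have the same image and a common neighbor, so they are equal. The final graph is therefore $\inc(\D')$, up to isolated vertices. Its defect is at most $wm$. Since $g$ is injective on neighborhoods, $\D'$ has degree at most $d$.

The quotient map is a homomorphism $\D_0\to\D'$, and $g$ is a homomorphism $\D'\to\D$. Their composition is $h$. Let $\bar a'$ be the image of $\bar a$ in $\D'$. Then $(\D',\bar a')$ is the required witness. \qed

\subsection{Preliminaries: Triangles of Positive Curvature}

Let $K$ be a finite set of \emph{triangles}, that is, of three-element sets of vertices. An \emph{edge} of $K$ is a two-element subset of one of its triangles. It is \emph{free} if it lies in exactly one triangle of $K$. Distances and components in $K$ refer to the graph formed by these edges; a vertex in no triangle is a component by itself. The \emph{link} $L(x)$ of a vertex $x$ is the graph on the neighbors of $x$ that has an edge $yz$ for each triangle $\{x,y,z\}\in K$.

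The next lemma is a discrete Bonnet--Myers theorem in the spirit of \citet{St76}. We prove it directly, as $K$ need not be a surface.

\begin{lemma}\label{lem:myers}
Let every vertex lie in at most five triangles of $K$. Let $v$ be a vertex such that no triangle with a vertex at distance at most three from $v$ has a free edge. Then all vertices in the component of $v$ are at distance at most three from $v$.
\end{lemma}

\begin{proof}
We may assume that $v$ lies in a triangle. Call the distance from $v$ the \emph{level}. The link of a vertex of level at most three has at most five edges and minimum degree at least two. Each of its components has at least three edges, so it is connected. It has at most five vertices, and if it has five, then it is a $5$-cycle. If it has at most four, then every vertex outside a given edge is adjacent to an end of that edge. In both cases, any two non-adjacent vertices of the link have a common neighbor in it.

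Let $y$ have level two, and let $p$ be a neighbor of $y$ of level one. The vertices $v$ and $y$ are non-adjacent in $L(p)$, so they have a common neighbor $p'$ there. Then $pp'$ is an edge of $L(y)$ whose ends both have level one.

Now let $x$ have level three, and let $y$ be any neighbor of $x$ of level two. Take $p,p'$ as above. In $L(y)$, the vertex $x$ is neither equal nor adjacent to $p$ or $p'$. Hence $L(y)$ is a $5$-cycle $p\,p'\,r'\,x\,r$. Both $r$ and $r'$ have neighbors of levels one and three, so they have level two. They are the only neighbors of $x$ in $L(y)$, and thus the only neighbors of $y$ in $L(x)$.

So the vertices of level two form a non-empty subset of $L(x)$ that is closed under adjacency. As $L(x)$ is connected, all neighbors of $x$ have level two. Hence, no vertex has level four.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tw}}

\noindent\textit{Passing to triangles.}
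Let $H_0$ be the simple graph on $B$ in which two vertices are adjacent if they have a common neighbor in $G$. Let $K_0$ consist of the neighborhoods of the vertices of degree three in $A$. In both (i) and (ii), every vertex lies in at most five triangles of $K_0$, and $H_0$ has maximum degree at most $2\Delta$. We regard triangles also as $3$-cycles, and write $\langle K\rangle$ for the span of a set $K$ of triangles.

We claim that $Z(H_0)/\langle K_0\rangle$ has dimension at most $\delta$. Choose a neighbor $y_a$ for every non-isolated $a\in A$. Let $\lambda$ be the linear map that sends an edge $ay$ of $G$ to the edge $y_ay$ of $H_0$, or to zero if $y=y_a$. For distinct neighbors $y,y'$ of $a$, we have
\[
\lambda(ay+ay')\equiv yy'\pmod{\langle K_0\rangle}.
\]
Hence $\lambda$ maps $Z(G)$ into $Z(H_0)$, and every $4$-cycle into $\langle K_0\rangle$. Given a cycle of $H_0$, replace each edge $yy'$ by a path $y\,a\,y'$ of $G$. The sum of these paths lies in $Z(G)$, and its image is congruent to the given cycle. So $Z(H_0)/\langle K_0\rangle$ is a quotient of $Z(G)$ modulo the $4$-cycles, which proves the claim.

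\medskip\noindent\textit{Collapsing.}
We use simplicial collapses in parallel rounds, as in \citet{CoFK10}. Given $H_i$ and $K_i$, choose one free edge in each triangle of $K_i$ that has one. Delete these triangles from $K_i$ and the chosen edges from $H_i$, obtaining $K_{i+1}$ and $H_{i+1}$. A chosen edge lies in no other triangle of $K_i$. So each surviving triangle keeps its three edges, and each deleted triangle keeps two. In particular, the ends of an edge of $H_i$ are at distance at most two in $H_{i+1}$.

If $n$ triangles are deleted in a round, then $n$ edges are deleted without changing the components of $H_i$. Thus $\dim Z(H_i)$ drops by exactly $n$, while $\dim\langle K_i\rangle$ drops by at most $n$. It follows that, for all $i$,
\begin{equation}\label{eq:codim}
\dim Z(H_i)/\langle K_i\rangle\leq\delta.
\end{equation}

Let $M=1111$ and $N=5M$. We claim that every component of $K_N$ has at most $M$ vertices. Fix $v\in B$. Each vertex has at most ten neighbors in $K_0$. So at most $M$ vertices are within distance three of $v$ in $K_0$, and at most $N$ triangles contain one of them. Hence, for some $i\in\{0,\dots,N\}$, none of these triangles is deleted in the passage from $K_i$ to $K_{i+1}$. Distances in $K_i$ are no smaller than in $K_0$, so Lemma~\ref{lem:myers} applies to $K_i$ and $v$. The component of $v$ in $K_i$ therefore has at most $M$ vertices. The claim follows, as $K_N\subseteq K_i$.

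\medskip\noindent\textit{Building a tree decomposition.}
In $H_N$, contract each component of $K_N$ to a vertex, discarding the edges inside components and keeping all others. Call the resulting multigraph $H'$. The components are connected in $H_N$, so contraction maps $Z(H_N)$ onto $Z(H')$. It maps $\langle K_N\rangle$ to zero. By~\eqref{eq:codim}, $\dim Z(H')\leq\delta$. So $H'$ is a forest with at most $\delta$ additional edges, and it has a tree decomposition with bags of size at most $\delta+2$. Undoing the contraction gives one of $H_N$ with bags of size at most $M(\delta+2)$.

Add to each bag all vertices within distance $2^N$ of it in $H_N$. The bags that contain a given vertex still form a subtree, because balls are connected. The ends of any edge of $H_0$ are within distance $2^N$ in $H_N$. So we have a tree decomposition of $H_0$ whose bags have size at most
\[
f(\Delta,\delta):=M(\delta+2)(2\Delta+1)^{2^N}.
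\]
Finally, the neighbors of each $a\in A$ form a clique in $H_0$, and so lie in a common bag. Attach to that bag a new leaf containing $a$ and its at most three neighbors. This yields a tree decomposition of $G$ of width at most $f(\Delta,\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:refined}}

Let $m$ be as in Lemma~\ref{lem:fold}, and put $b=f(\max\{w,d\},wm)$. By Theorem~\ref{thm:char}, (1) implies (2).

Assume that (2) holds with the bound $k$. Let $(\D,\bar a)$ be a minimal witness of degree at most $d$, and take $(\D',\bar a')$ from Lemma~\ref{lem:fold}. In $\inc(\D')$, facts have degree at most $w$ and constants have degree at most $d$. Since $1/w+1/d>1/2$, either $\min\{w,d\}\leq2$, or $\min\{w,d\}=3$ and $\max\{w,d\}\leq5$. Lemma~\ref{lem:tw} thus applies, with $A$ the side that has the smaller bound, and shows that $(\D',\bar a')$ is $b$-narrow.

Choose a minimal witness $(\D'',\bar a')$ with $\D''\subseteq\D'$. It is $b$-narrow and has degree at most $d$, so $|\D''|\leq k$. Its image in $\D$ satisfies $Q(\bar a)$, and hence equals $\D$ by minimality. So $|\D|\leq k$, and Theorem~\ref{thm:char} gives (1). \qed

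\subsection{Proof of Lemma~\ref{lem:mso}}

We use two published results.
\begin{enumerate}
\item[(a)] From a finite set of frontier-guarded TGDs and an atomic query, one can compute a frontier-guarded Datalog program that returns the certain answers on every database~\citep[Theorem~5.6 in the revised version]{BaBC18}.
\item[(b)] Given an MSO sentence over vertex- and edge-labeled graphs and a number $b$, one can decide whether its finite models of tree-width at most $b$ have bounded size. In fact, the set of their sizes is effectively semilinear; see \citet{CoEn12}.
\end{enumerate}
We represent a pair $(\D,\bar a)$ by $\inc(\D)$, labeling each fact with its relation symbol, each edge with the corresponding argument positions, and each entry $a_i$ of $\bar a$ with a fresh unary symbol $M_i$. The labeled graphs that represent such pairs with $\D$ of degree at most $d$ form an FO-definable class.

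Let $Q=(\Sch,\Ont,q(x_1,\dots,x_n))$. For each disjunct of $q$, add to $\Ont$ a TGD whose body consists of the atoms of that disjunct and $M_1(x_1),\dots,M_n(x_n)$, and whose head is a fresh $0$-ary atom $\Goal$. These TGDs are frontier-guarded. By (a), we obtain a program $\Pi$ that derives its goal from $\D\cup\{M_1(a_1),\dots,M_n(a_n)\}$ iff $\D\models Q(\bar a)$.

Since $\Pi$ is frontier-guarded, an induction on derivations shows that the constants of each derived fact of positive arity occur together in a fact of $\D$. An $r$-ary relation with this property can be described by one set of fact vertices for each sequence of $r$ argument positions. A $0$-ary relation is just a truth value. So MSO can say that every interpretation by such relations that contains the input and is closed under the rules of $\Pi$ contains the goal. This expresses $\D\models Q(\bar a)$. By quantifying over the subsets of the facts to be used as input, MSO also expresses that $(\D,\bar a)$ is minimal. The lemma now follows from (b). \qed

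\section{Proofs for Section~\ref{sec:fg}}

\subsection{Proof of Lemma~\ref{lem:fg}}

Let $\D$ have degree at most $d$, and let $i\in\{1,2\}$. We first show that a cell $\gamma$ has at most one $i$-neighbor. Let $\gamma'$ and $\gamma''$ be $i$-neighbors, and let $s$ be the only site of $I_i$. Then $\deg(s)=2$. Let $F_j$ be the tuple that contains $s-e_i$. The constant $\gamma(s)$ occurs in an $R$-fact of $\gamma$, in the $j$-th fact of $\gamma'$, and in $d-2$ padding facts. These facts are distinct, so it occurs in no other. It also occurs in the $j$-th fact of $\gamma''$, which by its color must be the $j$-th fact of $\gamma'$. So $\gamma'$ and $\gamma''$ have the same tile, and they agree on $F_j$, which contains $\scc_{00}$.

The sorts $\scc$ and $\scc'$ occur only with coordinates $(0,0)$. If $s'$ is one of these sites, then the facts of $\gamma'$, including its padding, account for all $d$ facts that contain $\gamma'(s')$. So if $\gamma'$ and $\gamma''$ agree on $s'$, then they agree on every tuple that contains $s'$. Apply this to $\scc_{00}$ and then, in the second pattern, to $\scc'_{00}$. This covers all tuples, so $\gamma'=\gamma''$.

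Define good cells and their $1$- and $2$-successors as before, with one change. If $3\in\Dir(t)$, then instead of a good $3$-neighbor we require that the assignment $x_s\mapsto\gamma(s)$ extends to a match of~\eqref{eq:block}. Again, the OMQ holds iff some good cell has the tile $t_*$. The match yields cells $\eta_1,\eta_2,\eta_3$, where $\eta_i$ is an $i$-neighbor of $\gamma$ for $i\in\{1,2\}$, and $\eta_3$ is a $2$-neighbor of $\eta_1$ and a $1$-neighbor of $\eta_2$. By (N1) and the uniqueness of neighbors,
\[
\eta_1=\gamma\cdot1,\qquad \eta_2=\gamma\cdot2,\qquad \gamma\cdot1\cdot2=\eta_3=\gamma\cdot2\cdot1.
\]
Put $\gamma\cdot3=\eta_3$. Then the conclusion of Lemma~\ref{lem:close} holds, and the match of~\eqref{eq:block} uses only facts of the successors of $\gamma$. So the proof of Lemma~\ref{lem:rect} applies.

The rest of the proof of Lemma~\ref{lem:reduction} uses three properties of the pattern: $\deg(s)\leq d$ for all $s\in V$, the tuples are connected through shared sites, and $I_1$ and $I_2$ are non-empty. Both patterns have these properties. In $\D_\rho$, the assignment $x_s\mapsto s+u$ provides the match of~\eqref{eq:block} for the cell at $u$, whenever one is required. Hence that proof applies as well. \qed

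\subsection{Proof of Corollary~\ref{cor:size}}

Suppose that there is such a bound. Given $Q$, there are finitely many formulas within the bound, up to renaming variables. Compute for each the number $k$ from the proof of Theorem~\ref{thm:char}, and let $k_Q$ be the maximum. Then $Q$ fails to be $d$-rewritable iff it has a minimal witness of degree at most $d$ and size greater than $k_Q$. This condition is recursively enumerable. So $d$-rewritability is in $\Pi^0_1$, which contradicts its $\Sigma^0_2$-hardness. \qed

\begin{thebibliography}{99}

\bibitem[Ajtai and Gurevich(1994)]{AjGu94}
M.~Ajtai and Y.~Gurevich. Datalog vs first-order logic. \emph{J. Comput. Syst. Sci.}, 49(3):562--588, 1994.

\bibitem[Atserias et~al.(2006)]{AtDK06}
A.~Atserias, A.~Dawar, and P.~G. Kolaitis. On preservation under homomorphisms and unions of conjunctive queries. \emph{J. ACM}, 53(2):208--237, 2006.

\bibitem[Baget et~al.(2011)]{BLMS11}
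J.-F. Baget, M.~Lecl\`ere, M.-L. Mugnier, and E.~Salvat. On rules with existential variables: Walking the decidability line. \emph{Artif. Intell.}, 175(9--10):1620--1654, 2011.

\bibitem[B\'ar\'any et~al.(2018)]{BaBC18}
V.~B\'ar\'any, M.~Benedikt, and B.~ten Cate. Some model theory of guarded negation. \emph{J. Symb. Log.}, 83(4), 2018. Revised version: arXiv:2005.06299.

\bibitem[Barcel\'o et~al.(2018a)]{BBLP18}
P.~Barcel\'o, G.~Berger, C.~Lutz, and A.~Pieris. First-order rewritability of frontier-guarded ontology-mediated queries. In \emph{IJCAI}, 2018. Full version: arXiv:2011.09314.

\bibitem[Barcel\'o et~al.(2018b)]{BaBP18}
P.~Barcel\'o, G.~Berger, and A.~Pieris. Containment for rule-based ontology-mediated queries. In \emph{PODS}, 2018.

\bibitem[Benedikt et~al.(2015)]{BeCCB15}
M.~Benedikt, B.~ten Cate, T.~Colcombet, and M.~Vanden Boom. The complexity of boundedness for guarded logics. In \emph{LICS}, pages 293--304, 2015.

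\bibitem[Bienvenu et~al.(2014)]{BCLW14}
M.~Bienvenu, B.~ten Cate, C.~Lutz, and F.~Wolter. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. \emph{ACM Trans. Database Syst.}, 39(4):33:1--33:44, 2014.

\bibitem[Bienvenu et~al.(2016)]{BiHLW16}
M.~Bienvenu, P.~Hansen, C.~Lutz, and F.~Wolter. First order-rewritability and containment of conjunctive queries in Horn description logics. In \emph{IJCAI}, pages 965--971, 2016.

\bibitem[Cal\`{\i} et~al.(2013)]{CaGK13}
A.~Cal\`{\i}, G.~Gottlob, and M.~Kifer. Taming the infinite chase: Query answering under expressive relational constraints. \emph{J. Artif. Intell. Res.}, 48:115--174, 2013.

\bibitem[Cohen et~al.(2010)]{CoFK10}
D.~C. Cohen, M.~Farber, and T.~Kappeler. The homotopical dimension of random 2-complexes. arXiv:1005.3383, 2010.

\bibitem[Cosmadakis et~al.(1988)]{CGKV88}
S.~S. Cosmadakis, H.~Gaifman, P.~C. Kanellakis, and M.~Y. Vardi. Decidable optimization problems for database logic programs. In \emph{STOC}, pages 477--490, 1988.

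\bibitem[Courcelle and Engelfriet(2012)]{CoEn12}
B.~Courcelle and J.~Engelfriet. \emph{Graph Structure and Monadic Second-Order Logic}. Cambridge University Press, 2012.

\bibitem[Diestel et~al.(2022)]{DJKK22}
R.~Diestel, R.~W. Jacobs, P.~Knappe, and J.~Kurkofka. Canonical graph decompositions via coverings. arXiv:2207.04855, 2022.

\bibitem[Fagin et~al.(1995)]{FaSV95}
R.~Fagin, L.~J. Stockmeyer, and M.~Y. Vardi. On monadic NP vs.\ monadic co-NP. \emph{Inf. Comput.}, 120(1):78--92, 1995.

\bibitem[Gaifman et~al.(1993)]{GMSV93}
H.~Gaifman, H.~G. Mairson, Y.~Sagiv, and M.~Y. Vardi. Undecidable optimization problems for database logic programs. \emph{J. ACM}, 40(3):683--713, 1993.

\bibitem[Gr\"adel(1999)]{Gr99}
E.~Gr\"adel. On the restraining power of guards. \emph{J. Symb. Log.}, 64(4):1719--1742, 1999.

\bibitem[Ostropolski-Nalewaja et~al.(2022)]{OMCR22}
P.~Ostropolski-Nalewaja, J.~Marcinkowski, D.~Carral, and S.~Rudolph. A journey to the frontiers of query rewritability. In \emph{PODS}, 2022. arXiv:2012.11269.

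\bibitem[Poggi et~al.(2008)]{PLCG08}
A.~Poggi, D.~Lembo, D.~Calvanese, G.~De Giacomo, M.~Lenzerini, and R.~Rosati. Linking data to ontologies. \emph{J. Data Semantics}, 10:133--173, 2008.

\bibitem[Soare(1987)]{So87}
R.~I. Soare. \emph{Recursively Enumerable Sets and Degrees}. Springer, 1987.

\bibitem[Stallings(1983)]{St83}
J.~R. Stallings. Topology of finite graphs. \emph{Invent. Math.}, 71:551--565, 1983.

\bibitem[Stone(1976)]{St76}
D.~A. Stone. A combinatorial analogue of a theorem of Myers. \emph{Illinois J. Math.}, 20(1):12--21, 1976.

\bibitem[van Emde Boas(1997)]{vEB97}
P.~van Emde Boas. The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}, pages 331--363. Marcel Dekker, 1997.

\end{thebibliography}

\end{document}
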